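# How Far Inner Optimizers Can Take Replica Scaling: Rotation-Equivariant Methods on Gaussian Power-Law Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Local optimization methods such as DiLoCo lose accuracy when a fixed token budget is divided among more replicas. Recent experiments show that whitening inner optimizers reduce this loss, but not how much of it a better optimizer could remove. We answer this question for Gaussian linear regression with covariance eigenvalues of order $i^{-a}$ and target energies at most $i^{-b}$, where $a>1$ and $1<b<a+1$. We consider all rotation-equivariant inner and outer optimizers started at zero, with unlimited local computation and memory. With $N$ samples, $R$ replicas and $T$ rounds, in dimension at least $N^2$, the best worst-case excess loss is
$$\mathcal L_{\rm DP}(N)+\Big(\frac{R}{N\,T^{2/a}}\Big)^{b-1}$$
up to logarithmic factors, provided $R^3T^{10}\log^8N\le N$. Here $\mathcal L_{\rm DP}$ is the optimal loss on the pooled data. The law is attained by whitening on each replica with never-synchronized statistics, averaging uniformly, and applying outer Nesterov momentum. Our main contribution is the lower bound. It shows that, beyond roughly the top $N/R$ eigendirections, a round of arbitrary local computation can be worth no more than $O(\log N)$ multiplications by the covariance. Coordinatewise optimizers such as Adam are not covered.

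## 1 Introduction

Training across poorly connected clusters requires replicas to work independently for long stretches. DiLoCo (Douillard et al., 2023) runs an inner optimizer on each replica and occasionally passes the averaged displacement to an outer optimizer. At a fixed token budget, its loss grows with the number of replicas, although the gap to data-parallel (DP) training narrows with scale (Charles et al., 2025).

Belilovsky et al. (2026) show that this gap depends strongly on the inner optimizer. At 96 replicas they measure a loss increase of 12% for AdamW and 2.1% for SPlus, and they attribute the difference largely to whitening. Their analysis concerns a single round and a list of particular optimizers. It leaves open whether whitening is the best one can do, or whether some further inner optimizer would make replicas free.

Existing lower bounds do not settle this, even for linear regression. They use sparse instances on which each round uncovers only a few new coordinates. Gaussian data have no such structure. One gradient touches every coordinate, and a replica with persistent state can use the full geometry of its own samples in any nonlinear way.

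In this work we determine the limit of replica scaling in the regression model commonly used to study neural scaling laws. Our contributions, under the assumptions in the abstract, are as follows.

- We prove a replica scaling law with upper and lower bounds that match up to logarithms, over all rotation-equivariant inner and outer optimizers (Theorem 1).
- We show that, on a Gaussian power-law instance, any such method is no better on the tail of the spectrum than a polynomial of degree $O(T\log N)$ in the covariance (Proposition 2). The optimizers need not be linear, continuous or stable.
- We show that local whitening with uniform averaging attains the law (Proposition 3). When rounds are long, one-pass inner SGD with a constant step size and a linear outer step has a strictly worse exponent in $N/R$ (Proposition 4).

## 2 Related Work

**Replica scaling and scaling laws.** Charles et al. (2025) fit empirical laws for DiLoCo. Thérien et al. (2025) and Belilovsky et al. (2026) vary its inner optimizer. Agarwala (2026) analyzes two-phase SGD on high-dimensional regression. We use the power-law model studied for a single worker by Caponnetto and De Vito (2007) and Lin et al. (2024), and optimize over algorithms.

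**Local preconditioning.** Zhang et al. (2015) analyze one-shot averaging of ridge estimates. DANE, DiSCO and SPAG precondition the *global* gradient with local data (Shamir et al., 2014; Zhang and Xiao, 2015; Hendrikx et al., 2020), and the round count in our upper bound is the one this idea suggests. Our algorithm preconditions each *local* gradient before averaging. It is essentially FedProx (Li et al., 2020) with outer momentum, so Proposition 3 contributes a risk bound and not a new algorithm.

**Lower bounds on communication rounds.** Arjevani and Shamir (2015) treat worst-case related quadratics, and Lee et al. (2017) treat randomly partitioned finite sums. Both use sparse constructions and a span restriction on local computation. Woodworth et al. (2021) treat bounded-variance gradient oracles, using a non-quadratic loss. We are not aware of an earlier matching round lower bound for i.i.d. Gaussian samples with unrestricted equivariant local computation.

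**Techniques.** Chewi et al. (2023) reduce adaptive matrix-vector queries to block Krylov methods. Proposition 2 is a reduction of that kind, but here the algorithm also knows every replica's Gram matrix. We handle this with a decay-of-correlations argument in the style of Dobrushin and of Otto and Reznikoff (2007). We keep errors from accumulating by a backward error analysis, in the spirit of Greenbaum (1989).

## 3 Background: DiLoCo on Power-Law Regression

**Data.** Fix $a>1$ and $1<b<a+1$. Constants $c,C>0$ depend only on $a,b$, and $N$ is at least such a constant. Samples are independent, with
$$x\sim\mathcal N(0,\Sigma),\qquad y=\langle x,\theta^*\rangle+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2),\qquad 0\le\sigma\le1,$$
in dimension $d\ge N^2$. The class $\mathcal P$ contains the instances that satisfy, in an eigenbasis of $\Sigma$,
$$i^{-a}\le\lambda_i\le2^ai^{-a},\qquad \lambda_i(\theta^*_i)^2\le i^{-b}.$$
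The excess loss is $\mathcal L(\theta)=\|\theta-\theta^*\|_\Sigma^2$, where $\|u\|_S^2=u^\top Su$. Replica $r$ holds $n=N/R$ samples $(X_r,y_r)$, with $X_r\in\mathbb R^{n\times d}$. It may store and revisit them.

**Optimizers.** Training starts at zero. In each of $T$ rounds, every replica computes a pseudo-gradient $\Delta_r$ from its data and the shared history. The outer optimizer then forms new shared parameters. A method is *rotation-equivariant* if applying an orthogonal map to all vector inputs of these operations applies the same map to their outputs.

This class includes SGD with any momentum, full-matrix whitening and exact local solves. For a vector parameter it also includes Muon and Shampoo, as well as SOAP and SPlus when the eigenbasis is recomputed at every step and the nonzero eigenvalues are simple.

We prove the lower bound for a larger class.

**Definition.** In a *protocol*, a coordinator initially knows a random seed, all labels, and every local Gram matrix $G_r=X_rX_r^\top$. In each round it chooses $c_1,\dots,c_R\in\mathbb R^n$ as measurable functions of what it knows. The $R$ vectors $X_r^\top c_r$ are broadcast, and the coordinator learns their inner products with all $N$ inputs. After $T$ rounds it chooses a linear combination $\hat\theta$ of the broadcast vectors.

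Every equivariant method is a protocol. Indeed, $\Delta_r$ is fixed by every orthogonal map that fixes the replica's inputs and the earlier broadcasts, so it lies in their span. Its minimum-norm coefficients are invariant, so they depend only on labels and inner products. The same argument applies to the outer step.

Algorithm 1 is the method that attains our bound. Write $\widehat\Sigma_r=X_r^\top X_r/n$ and $\nabla f_r(\theta)=X_r^\top(X_r\theta-y_r)/n$. The inner update is a gradient step in the coordinates that whiten the replica's own inputs, with damping $\epsilon$.

> **Algorithm 1: DiLoCo with local whitening.**
> Given $0<\gamma\le\epsilon$, set $\kappa=\gamma/\epsilon$ and $\theta^{(0)}=w^{(0)}=0$. For $t=0,\dots,T-1$:
> 1. Each replica computes $\Delta_r=(\widehat\Sigma_r+\epsilon I)^{-1}\big(\nabla f_r(\theta^{(t)})+\gamma\theta^{(t)}\big)$.
> 2. Set $w^{(t+1)}=\theta^{(t)}-\frac1R\sum_r\Delta_r$.
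> 3. Set $\theta^{(t+1)}=w^{(t+1)}+\frac{1-\sqrt\kappa}{1+\sqrt\kappa}\,(w^{(t+1)}-w^{(t)})$.
>
> Return $w^{(T)}$.

The states $\widehat\Sigma_r$ and $X_r^\top y_r$ need one pass over the data and are never communicated. If data arrive evenly over $T\ge2$ rounds, the first half of the rounds can be used to accumulate them. This changes only constants.

## 4 The Limit of Replica Scaling

Section 4.1 states the law. Section 4.2 gives the reduction behind the lower bound. Section 4.3 compares two inner optimizers with the limit.

### 4.1 The Scaling Law

Let
$$k_{\rm DP}=\min\{N,(N/\sigma^2)^{1/b}\},\qquad \mathcal L_{\rm DP}=k_{\rm DP}^{\,1-b}.$$
Up to constants, $\mathcal L_{\rm DP}$ is the best worst-case loss of an equivariant estimator on the pooled data. This follows from Appendix B.2 and from Proposition 3 with $R=1$. Let $\mathcal L^*(N,R,T)$ be the infimum over protocols of $\sup_{\mathcal P}\mathbb E\,\mathcal L(\hat\theta)$.

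**Theorem 1 (Replica scaling law).** *Let $k_*=\min\{k_{\rm DP},\ (N/R)\,T^{2/a}\}$. If $R^3T^{10}\log^8N\le N$, then*
$$(\log N)^{-C}\,k_*^{\,1-b}\ \le\ \mathcal L^*(N,R,T)\ \le\ (\log N)^{C}\,k_*^{\,1-b}.$$
*Algorithm 1 attains the upper bound, which requires only $N/R\ge C\log N$.*

The proof is in Appendix B.2. One can read $k_*$ as the number of directions that can be learned. A replica can whiten about $N/R$ directions on its own. Outer momentum then reaches eigenvalues smaller by a factor $T^2$, which multiplies the number of directions by $T^{2/a}$.

### 4.2 What a Round of Local Computation Can Do

The hard instance is an exact power law with one dyadic block flattened. For a large constant $C_1$, set
$$J=\lceil2\log_2N\rceil,\qquad m=25n,\qquad K_0=Jm,\qquad K=\lceil C_1J^{1/(a-1)}\rceil K_0,$$
$$\lambda_i=K_0^{-a}\quad\text{for }K_0<i\le2K_0,\qquad \lambda_i=i^{-a}\quad\text{otherwise}.\tag{1}$$
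Thus $K$ equals $N/R$ up to logarithmic factors.

**Proposition 2 (Reduction to polynomials).** *Assume $R^3T^{10}\log^8N\le N$. For the spectrum (1), every target $\theta^*$ and every protocol,*
$$\mathbb E\min_{\theta\in\,\mathrm{span(broadcasts)}}\mathcal L(\theta)\ \ge\ \frac12\ \min_{\deg p\le JT,\ p(0)=1}\ \sum_{K<i\le N^2}\lambda_i(\theta_i^*)^2\,p(\lambda_i)^2 .$$

The proof is in Appendix A. We arrange the tail directions in a chain, according to how many multiplications by $\Sigma$ separate them from what has been broadcast. The obstacle is that conditioning on $G_r$ couples every part of this chain to every other part.

We remove the coupling by conditioning on *more*. We split $G_r$ into one summand for each link of the chain, and mask each summand with its own share of the flat block. The conditional law then has only weak nearest-neighbor interactions. Whatever a replica sends, its component at the far end of the chain is therefore nearly centered noise.

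### 4.3 Local Whitening and Inner SGD

**Proposition 3 (Local whitening attains the law).** *Let $n\ge C\log N$. For a large constant $C_2$, set*
$$k=\Big\lfloor\min\Big\{k_{\rm DP},\ n\max\{1,\,T/(C_2\log N)\}^{2/a}\Big\}\Big\rfloor,\qquad\gamma=k^{-a},\qquad\epsilon=\min\{k,n\}^{-a}.$$
*On every instance in $\mathcal P$, Algorithm 1 satisfies $\mathbb E\,\mathcal L(w^{(T)})\le Ck^{1-b}$.*

**Proposition 4 (Inner SGD).** *Let $\lambda_i=i^{-a}$, $\lambda_i(\theta_i^*)^2=i^{-b}$ and $n\ge CT^{4a+1}$. Suppose each round consists of $H=n/T$ SGD steps on fresh samples, with a constant step size $\eta\in(0,1]$. Suppose the shared parameters and the output are linear combinations of past averaged pseudo-gradients, with deterministic coefficients. Then*
$$\mathbb E\,\mathcal L(\hat\theta)\ge c\,(nT)^{-(b-1)/a}.$$

The proofs are in Appendices C and B.3. At fixed $T$, inner SGD learns at most about $n^{1/a}$ directions, whereas local whitening learns $\min\{n,k_{\rm DP}\}$.

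**Discussion of implications.** Within the range of Theorem 1, and up to logarithms,
$$\frac{\mathcal L^*}{\mathcal L_{\rm DP}}\approx1+\Big(\frac R{R_*}\Big)^{b-1},\qquad R_*=\frac N{k_{\rm DP}}\,T^{2/a}.$$
Without label noise, $R_*=T^{2/a}$, so $R$ replicas need about $R^{a/2}$ rounds to match DP. With $\sigma=1$, $R_*=N^{1-1/b}T^{2/a}$ grows with the data, in line with the observed benefit of scale. In that case the transition lies within the range of the theorem when $b<3/2$ and $T$ is at most a small power of $N$.

The lower bound lets the outer optimizer use every replica's vector separately, while Algorithm 1 uses only their mean. After local whitening, no equivariant merging rule improves the worst-case loss by more than logarithmic factors. This is an end-to-end counterpart to the one-round argument for uniform averaging in Belilovsky et al. (2026).

**Scope.** The lower bound is a worst-case statement over $\mathcal P$, and its proof uses the flat block in (1). It does not cover Adam, which can exploit a covariance that is diagonal in the parameter basis. For the same reason, it does not cover Kronecker-factored optimizers acting on a whole network. Algorithm 1 stores a full local second moment and applies its inverse. We do not prove optimality of the inverse-square-root updates used in practice.

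## 5 Conclusion

For Gaussian power-law regression, in the stated range of $R$ and $T$, we have determined the best replica scaling of rotation-equivariant methods up to logarithms. Beyond $R_*$ replicas the loss must grow as a power of $R$, whatever the inner and outer optimizers compute. Local whitening with uniform averaging and outer momentum reaches this limit. Further polynomial gains in this model require more communication or structure in the parameter coordinates.

## A Proof of Proposition 2

We use four standard facts.

- **(F1)** Let $Z$ be an $n\times p$ standard Gaussian matrix and $\Lambda\succeq0$. Each of $\sigma_n(Z)\ge\sqrt p-2\sqrt n$ and $\|Z\Lambda^{1/2}\|\le\sqrt{\operatorname{tr}\Lambda}+2\sqrt{n\|\Lambda\|}$ holds with probability at least $1-e^{-n/2}$.
- **(F2)** If $V$ is $\frac12$-strongly convex with a 2-Lipschitz gradient, the law proportional to $e^{-V}$ satisfies $\operatorname{Var}f\le2\,\mathbb E\|\nabla f\|^2$ (Brascamp–Lieb). Its covariance is at least $\frac12I$ (Cramér–Rao).
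- **(F3)** If $\psi$ is even and convex, then $X\mapsto\sum_i\psi(\sigma_i(X))$ is convex (Lewis, 1995).
- **(F4)** A polynomial of degree at most $D$ satisfies $\|p'\|_\infty\le2D^2\|p\|_\infty$ on $[0,1]$ (Markov). Hence $|p|\ge\|p\|_\infty/2$ on a subinterval of length $1/(4D^2)$.

### A.1 Setup and conditional laws

Put $M=RT$ and $D=JT$, and work in the eigenbasis. Multiply the inputs by $K^{a/2}$ and divide $\theta^*$ by the same factor. This changes neither the labels nor the attainable losses.

We divide the coordinates into three parts.

- The flat block is split into groups $B_1,\dots,B_J$ of size $m$. Its eigenvalue is now $\mu=(K/K_0)^a$.
- The *tail* is $K<i\le N^2$. Its covariance is $\Lambda=\operatorname{diag}(x_i)$ with $x_i=(K/i)^a\le1$. The tail columns of $X_r$ are $Z_r\Lambda^{1/2}$, with $Z_r$ standard Gaussian.
- The remaining coordinates are called *free*.

We have $\operatorname{tr}\Lambda\le K/(a-1)$ and $m\mu/K=(K/K_0)^{a-1}/J\ge C_1^{a-1}$. So for large $C_1$,
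$$\mu\ge100,\qquad\big(\sqrt{\operatorname{tr}\Lambda}+2\sqrt n\big)^2\le m\mu/64.\tag2$$

Only spans matter, so we may assume that each replica's coefficient vectors are orthonormal. After $t$ rounds, let $C_r\subset\mathbb R^n$ be their span. Let $V_j$ be the span of the $B_j$-components of $\theta^*$ and of all broadcasts so far, and define $V_{\rm tail}$ in the same way. Let $\mathcal V_t$ be the direct sum of $V_1,\dots,V_J$, $V_{\rm tail}$ and the free coordinates.

Let $\mathcal F_t$ be generated by the seed, the label noise, all $G_r$, the broadcast vectors themselves, and the restrictions of all $X_r$ to $\mathcal V_t$. It contains everything the coordinator knows. Let $\Gamma_t$ be the group of orthogonal maps that fix $\mathcal V_t$ pointwise. Knowing $G_r$ and $X_r|_{\mathcal V_t}$ is the same as knowing the orbit $X_r\Gamma_t$.

**Lemma 5.** *Given $\mathcal F_t$, the matrices $X_r$ are independent. Each is distributed on its orbit, with density proportional to $\exp(-\frac12\operatorname{tr}X\Sigma^{-1}X^\top)$ relative to the invariant measure.*

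*Proof.* First suppose the rows are standard Gaussian. We claim the conditional laws are independent and invariant. This holds at $t=0$ by rotational symmetry.

Given $\mathcal F_{t-1}$, each $c_r$ is fixed. Conditioning on $v_r=X_r^\top c_r$ for every $r$ preserves independence, and leaves the law of $X_r$ invariant under the stabilizer of $v_r$ in $\Gamma_{t-1}$. The group $\Gamma_t$ is now determined and lies in every such stabilizer. Conditioning each $X_r$ on its $\Gamma_t$-orbit proves the claim at time $t$.

For covariance $\Sigma$, apply Bayes' rule. The density ratio factors over replicas, and $\operatorname{tr}XX^\top$ is constant on orbits. ∎

Fix $r$ and $t$. The rows of $X_r$ along $C_r$ are known. Express the other rows in an orthonormal basis of $C_r^\perp$, of size $n'$. Let $Z'$ be these rows of $Z_r$. Let $W_j$ be the Gram matrix of their $B_j$-components after projection onto $V_j^\perp$. Then
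$$Z'\Lambda Z'^\top+\sum_{j=1}^JW_j\quad\text{is }\mathcal F_t\text{-measurable}.\tag3$$

**Lemma 6.** *Almost surely every $W_j\succ0$. Moreover, the event*
$$\mathcal G=\big\{W_j\succeq\tfrac14m\mu I\text{ for all }j,\quad\|Z_r\Lambda^{1/2}\|^2\le m\mu/64,\quad\|Z_r\|_F\le N^2\big\}$$
*has probability at least $1-(J+2)e^{-n/2}$.*

*Proof.* The last two conditions follow from (F1), (2) and Gaussian concentration.

Fix $j$. Since $\Sigma$ is scalar on $B_j$, rotations of $V_j^\perp\subset\mathbb R^{B_j}$ preserve the laws in Lemma 5. So in each round, given the past and $X_r$, the $V_j^\perp$-components of the other replicas' broadcasts are independent and rotation-invariant.

Using auxiliary randomness, write each such component as a multiple of $P_{V_j^\perp}\zeta$. Here $\zeta$ is standard Gaussian in $\mathbb R^{B_j}$, conditionally on the past, on $X_r$ and on the earlier $\zeta$'s. The span $E$ of $\theta^*_{B_j}$ and all the $\zeta$'s is therefore independent of $X_r$. It has dimension at most $M+1\le n$.

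Let $A$ be the $B_j$-block of $X_r$. By induction over rounds, $V_j\subset E+A^\top C_r$. For a unit vector $c\perp C_r$,
$$\operatorname{dist}(A^\top c,V_j)\ge\min_{c'\in C_r}\|P_{E^\perp}A^\top(c-c')\|\ge\sigma_n(AP_{E^\perp}).$$
The right side is almost surely positive. By (F1), it is at least $(\sqrt{24}-2)\sqrt{n\mu}\ge\sqrt{m\mu/4}$ with probability $1-e^{-n/2}$. ∎

### A.2 Decay of correlations

Let $U_0=\Lambda^{1/2}V_{\rm tail}$, the subspace on which $Z_r$ is known, and let $U_j=U_{j-1}+\Lambda U_{j-1}$. Define the orthogonal shells
$$S_0=U_0,\qquad S_j=U_j\ominus U_{j-1}\quad(0<j<J),\qquad S_J=U_{J-1}^\perp .$$

**Lemma 7.** *Let $c\perp C_r$ be an $\mathcal F_t$-measurable unit vector, and let $g=P_{S_J}Z_r^\top c$. There are a $\sigma$-field $\mathcal F'$, generated by $\mathcal F_t$ and further observations of $X_r$, and an $\mathcal F'$-measurable law $\nu$ on $S_J$, such that*
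$$\mathbb E\,d_{\rm TV}\big(\mathrm{Law}(g\mid\mathcal F'),\nu\big)\le3\,\mathbb P(\mathcal G^c).$$
*The law $\nu$ has mean of norm at most 1, covariance at least $\frac12I$ on $S_J$, and Poincaré constant at most 2.*

*Proof.* **Step 1: an explicit density.** Set $s_j=(m-\dim V_j-n'-1)/2\in[0,m/2]$. The invariant measure on the orbit is the law of a standard Gaussian matrix on $\mathcal V_t^\perp$ given its Gram matrix. By the Wishart density, it gives $(Z',W_1,\dots,W_{J-1})$ a density proportional to $\prod_{j\le J}\det(W_j)^{s_j}$. Here $Z'|_{U_0}$ is fixed, $W_J$ is determined by (3), and all $W_j\succ0$. Left multiplication by invertible matrices shows that this formula holds for every positive definite Gram matrix.

By Lemma 5, the density given $\mathcal F_t$ is therefore proportional to
$$e^{-\|Z'\|_F^2/2}\prod_{j=1}^J\det(W_j)^{s_j}e^{-\operatorname{tr}W_j/(2\mu)}.$$

**Step 2: splitting the Gram matrix.** The matrix $\Lambda$ is block tridiagonal with respect to the shells. Its block Cholesky factor is bidiagonal. Grouping the block columns of this factor gives $\Lambda=\sum_{j=1}^J\Lambda_j$, where $\Lambda_j\succeq0$ is supported on $S_{j-1}\oplus S_j$.

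Put $Y_j=Z'|_{S_j}$ and $\Omega_j=W_j+Z'\Lambda_jZ'^\top$. Let $\mathcal F'$ be generated by $\mathcal F_t$ and all $\Omega_j$. The change of variables from $W_j$ to $\Omega_j$ has unit Jacobian. So the law $\pi$ of $(Y_1,\dots,Y_J)$ given $\mathcal F'$ is proportional to
$$\exp\Big(-\tfrac12\sum_{j\ge1}\|Y_j\|_F^2-\sum_{j\ge1}\Psi_j(Z'\Lambda_j^{1/2})\Big),\qquad\Psi_j(X)=s_j\sum_i\psi\big(\sigma_i(\Omega_j^{-1/2}X)\big)-\frac{\|X\|_F^2}{2\mu}.$$
Here $\psi(u)=-\log(1-u^2)$ for $|u|<1$, and $\psi=\infty$ otherwise. The $j$th interaction is an even function of the pair $(Y_{j-1},Y_j)$ alone.

**Step 3: truncation.** Work on the $\mathcal F'$-measurable event that all $\Omega_j\succeq\frac14m\mu I$ and $\|Y_0\|_F\le N^2$. It contains $\mathcal G$. Outside it, take $\nu$ to be standard Gaussian.

Replace $\psi$ by an even convex function $\tilde\psi$ that agrees with it on $[-\frac12,\frac12]$ and satisfies $\tilde\psi''\le5$. Call the resulting law $\tilde\pi$. Applying (F3) to $\tilde\psi$ and to $\frac52u^2-\tilde\psi$ shows that each modified $\Psi_j$ has a $\rho$-Lipschitz gradient, where
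$$\rho=\frac m2\cdot5\cdot\frac4{m\mu}=\frac{10}\mu\le\frac1{10}.$$
Since $\sum_j\Lambda_j\preceq I$, the full potential has curvature between $1-\rho$ and $1+\rho$. So (F2) applies to $\tilde\pi$.

Let $h=\max_j\|\Omega_j^{-1/2}Z'\Lambda_j^{1/2}\|$, which is $2/\sqrt{m\mu}$-Lipschitz. The laws $\pi$ and $\tilde\pi$ are proportional on $\{h\le\frac12\}$. Also $\tau:=\pi(h>\frac14)\le\mathbb P(\mathcal G^c\mid\mathcal F')$.

Suppose $\tau\le\frac12$. Let $\chi$ equal 1 for $h\le\frac14$ and 0 for $h\ge\frac12$, and be linear in $h$ in between. The Poincaré inequality gives
$$\tilde\pi(h\le\tfrac14)\,\tilde\pi(h>\tfrac12)\le\operatorname{Var}_{\tilde\pi}\chi\le\frac{128}{m\mu}\,\tilde\pi(\tfrac14<h\le\tfrac12)\le\frac{256\,\tau}{m\mu}\,\tilde\pi(h\le\tfrac14).$$
Thus $\tilde\pi(h>\frac12)\le\tau$, and $d_{\rm TV}(\pi,\tilde\pi)\le2\tau$. The last bound is trivial if $\tau>\frac12$.

Let $\nu$ be the law of $Y_J^\top c$ under $\tilde\pi$. All claims now follow except the bound on the mean.

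**Step 4: the mean.** Let $\tilde\pi^0$ be $\tilde\pi$ with $Y_0$ replaced by zero. It is even, so its mean is zero. Run the Langevin diffusions for $\tilde\pi$ and $\tilde\pi^0$ from the same point, with the same Brownian motion.

Let $u_j$ be the Frobenius distance between their $j$th blocks, with $u_0=\|Y_0\|_F$ and $u_{J+1}=0$. Only two interactions involve block $j$, so at almost every time
$$\dot u_j\le-u_j+\rho(u_{j-1}+2u_j+u_{j+1}).$$
The weighted sum $u=\sum_{j=1}^J2^ju_j$ starts at zero and satisfies $\dot u\le-(1-4.5\rho)u+2\rho u_0$. Hence $u\le u_0$ at all times. Both potentials are strongly convex, so the means of the diffusions converge to the stationary means. Therefore $\|\mathbb E_{\tilde\pi}Y_J\|_F\le2^{-J}N^2\le1$. ∎

### A.3 From locality to polynomials

Number the broadcasts $i=1,\dots,M$ in order of rounds. For broadcast $i$, sent by replica $r$ with coefficients $c$, put
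$$z_i=Z_r^\top c,\qquad g_i=P_{S_J}z_i,$$
using the shells at the start of its round. Let $g_0=\Lambda^{1/2}\theta^*_{\rm tail}$. Then $U_0$ is spanned by $g_0$ and the vectors $\Lambda z_i$ from earlier rounds.

**An exact representation.** Let $\mathcal K(\ell)$ be the span of all $\Lambda^jg_i$ with $j\le\ell$ and $i\ge0$. Suppose $U_0\subset\mathcal K(Jt)$ after $t$ rounds. Then $U_{J-1}\subset\mathcal K(Jt+J-1)$. Each new $z_i$ lies in $g_i+U_{J-1}$, hence in $\mathcal K(Jt+J-1)$, and the new $U_0$ lies in $\mathcal K(Jt+J)$. By induction, every $z_i$ lies in $\mathcal K(D-1)$.

If $\theta$ is in the span of the broadcasts, the tail of $\Sigma^{1/2}\theta$ is in the span of the $\Lambda z_i$. Consequently
$$\mathcal L(\theta)\ge\Big\|p_0(\Lambda)g_0+\sum_{i=1}^M\Lambda p_i(\Lambda)g_i\Big\|^2\tag4$$
for some polynomials with $p_0(0)=1$, $\deg p_0\le D$ and $\deg p_i<D$.

Define
$$\mathcal K_0=\{p(\Lambda)g_0:\deg p\le D\},\qquad\mathcal K_i=\{\Lambda p(\Lambda)g_i:\deg p<D\},\qquad E_i=\mathcal K_0+\dots+\mathcal K_{i-1}.$$
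Let $\delta_i\le1$ be the norm of $P_{E_i}$ restricted to $\mathcal K_i$. For $u\in E_i$ and $v\in\mathcal K_i$ we have $\|u+v\|^2\ge(1-\delta_i^2)\|u\|^2$. Applying this $M$ times in (4) gives
$$\mathcal L(\theta)\ge\Big(1-\sum_i\delta_i^2\Big)\min_{\deg p\le D,\ p(0)=1}\|p(\Lambda)g_0\|^2.\tag5$$
The minimum is the one in Proposition 2. It remains to show $\sum_i\mathbb E\,\delta_i^2\le\frac12$.

**The angles are small.** Condition on the field $\mathcal F'$ of Lemma 7 and on the other replicas' data. This fixes $E_i$. By Lemma 5, it leaves $g_i$ with its law given $\mathcal F'$. At a cost of $3\mathbb P(\mathcal G^c)$ in $\mathbb E\,\delta_i^2$, we may take $g_i=g\sim\nu$.

Divide $[0,1]$ into $16D^2$ equal windows and discard the first. Consecutive $x_i$ differ by at most $a/K$, and $x_{N^2}$ lies in the first window. So each remaining window $I$ contains $w\ge cK/D^2$ eigenvalues.

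The codimension of $S_J$ is at most $J(M+1)\le w/2$. The covariance bound therefore gives $\mathbb E\|g_I\|^2\ge w/4$, and the Poincaré inequality gives $\operatorname{Var}\|g_I\|\le2$. By Chebyshev's inequality, with probability at least $1-CD^4/K$ every window has $\|g_I\|^2\ge cK/D^2$.

By (F4), for each $p$ some retained window has $|p|\ge\|p\|_\infty/2$ throughout. Its eigenvalues are at least $1/(16D^2)$. So on this event, for all $p$ of degree less than $D$,
$$\|\Lambda p(\Lambda)g\|^2\ge cKD^{-6}\|p\|_\infty^2.\tag6$$

Next expand $p=\sum_{j<D}\alpha_j\mathsf T_j$ in the Chebyshev polynomials of $[0,1]$, so that $\sum_j\alpha_j^2\le2\|p\|_\infty^2$. Then
$$\|P_{E_i}\Lambda p(\Lambda)g\|^2\le2\|p\|_\infty^2\sum_{j<D}\|P_{E_i}\Lambda\mathsf T_j(\Lambda)g\|^2.\tag7$$
Each term in the sum has expectation at most $2\dim E_i+1\le CMD$. Combining (6) and (7),
$$\sum_{i=1}^M\mathbb E\,\delta_i^2\le\frac{CM^2D^8}K+CMJe^{-n/2}.$$
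Finally, $M^2D^8=R^2T^{10}J^8\le Cn$, while $K\ge Jn$ and $n\ge N^{2/3}$. The right side is below $\frac12$ for large $N$, and (5) proves Proposition 2. ∎

## B Polynomial Bounds and the Remaining Lower Bounds

### B.1 Polynomials on a power-law spectrum

Put $\beta=(b-1)/a\in(0,1)$.

**Lemma 8.** *Let $\varphi$ be an increasing $C^1$ bijection of $[0,1]$ with $\frac13\le\varphi'\le3$. Let $K,D$ be positive integers with $K\ge CD^4$ and $(K/N^2)^a\le D^{-4}/C$. Then every $p$ of degree at most $D$ with $p(0)=1$ satisfies*
$$\sum_{K<i\le N^2}i^{-b}\,p\big(\varphi((K/i)^a)\big)^2\ge cK^{1-b}D^{-2\beta}.$$

*Proof.* Let $f=(p\circ\varphi)^2$, $B=\|p\|_\infty$ and $\mathcal I=\int_0^1x^{\beta-1}f(x)\,dx$. A change of variables gives $\mathcal I\ge c\int_0^1x^{\beta-1}p(x)^2dx$.

The Jacobi polynomials $P_j^{(\beta-1,0)}(1-2x)$ are orthogonal for this weight. They have squared norm $1/(2j+\beta)$ and value $\binom{j+\beta-1}j$ at zero. Expanding $p$ and applying Cauchy–Schwarz to $p(0)=1$ gives
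$$\int_0^1x^{\beta-1}p^2\,dx\ge\Big(\sum_{j\le D}(2j+\beta)\tbinom{j+\beta-1}j^2\Big)^{-1}\ge cD^{-2\beta}.$$
By (F4), the same integral is at least $B^2/(16D^2)$. Thus $\mathcal I\ge c(D^{-2\beta}+B^2D^{-2})$.

Also by (F4), $|f'|\le12D^2B^2$. Compare the $i$th term of the sum with the integral of $u^{-b}f((K/u)^a)$ over $[i-1,i]$, and substitute $x=(K/u)^a$. With $x_*=(K/N^2)^a$, the sum is at least
$$cK^{1-b}\Big(\mathcal I-\frac{x_*^\beta}\beta\big(1+12D^2B^2x_*\big)-\frac{C'D^2B^2}K\Big).$$
For $C$ large, the two subtracted terms total at most $\mathcal I/2$. ∎

### B.2 Proof of Theorem 1

The upper bound is Proposition 3. For the lower bound, use the spectrum (1) and $\theta_i^*=\pm(i^{-b}/\lambda_i)^{1/2}$ with independent uniform signs.

*Communication term.* Apply Proposition 2 and Lemma 8, with $\varphi(x)=x$ and $D=JT$. For every choice of signs,
$$\mathbb E\,\mathcal L(\hat\theta)\ge c\big(K(JT)^{2/a}\big)^{1-b}\ge(\log N)^{-C}\big(nT^{2/a}\big)^{1-b}.$$

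*Statistical term.* The vector $\Sigma^{1/2}\hat\theta$ lies in the image under $\Sigma^{1/2}$ of the span of the inputs. This subspace has dimension $N$ and is independent of the signs. If $\Pi$ projects onto it, the expected loss is at least
$$\mathbb E\operatorname{tr}\big((I-\Pi)\operatorname{diag}(i^{-b})\big)\ge\sum_{N<i\le d}i^{-b}\ge cN^{1-b}.$$

Now suppose $k_{\rm DP}<N$. Flipping sign $i$ changes the law of the data by Kullback–Leibler divergence $2Ni^{-b}/\sigma^2$. This is at most 2 for $i\ge k_{\rm DP}$, so each such sign is estimated wrongly with constant probability. The loss is then at least $c\sum_{k_{\rm DP}\le i\le d}i^{-b}\ge ck_{\rm DP}^{1-b}$.

Taking the larger of the two terms proves the theorem. ∎

### B.3 Proof of Proposition 4

Let $A=I-(I-\eta\Sigma)^H$. Since the samples are fresh, the pseudo-gradient at $\theta$ has conditional mean $A(\theta-\theta^*)$. By induction, $\mathbb E\hat\theta-\theta^*=-p(A)\theta^*$ for a polynomial of degree at most $T$ with $p(0)=1$. Jensen's inequality gives
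$$\mathbb E\,\mathcal L(\hat\theta)\ge\sum_ii^{-b}\,p\big(1-(1-\eta i^{-a})^H\big)^2.$$
Take $K=\lceil H^{1/a}\rceil$. Let $\varphi(x)$ be proportional to $1-(1-\eta xK^{-a})^H$, with $\varphi(1)=1$. Since $\eta K^{-a}\le1/H$, its derivative varies by at most a factor $e$ on $[0,1]$. Lemma 8 with $D=T$ gives the lower bound $c(HT^2)^{-\beta}=c(nT)^{-\beta}$. ∎

## C Proof of Proposition 3

**The outer iteration.** Define
$$P=\frac1R\sum_r\epsilon(\widehat\Sigma_r+\epsilon I)^{-1},\qquad A=I-P,\qquad Q=A+\kappa P,\qquad\widehat\Sigma=\frac1R\sum_r\widehat\Sigma_r.$$
The first three matrices are symmetric and commute. They satisfy $\kappa I\preceq Q\preceq I$ and $0\preceq A\preceq\widehat\Sigma/\epsilon$. The averaged pseudo-gradient is $Q(\theta-\theta_\infty)$, where
$$Q\theta_\infty=A\theta^*+z_\xi,\qquad z_\xi=\frac1N\sum_r(\widehat\Sigma_r+\epsilon I)^{-1}X_r^\top\xi_r.$$
So Algorithm 1 is Nesterov's method on a $\kappa$-strongly convex, 1-smooth quadratic. Its standard bound (Nesterov, 2004) gives
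$$\|w^{(T)}-\theta_\infty\|^2\le2\kappa^{-1}(1-\sqrt\kappa)^T\|\theta_\infty\|^2.$$
We always have $\kappa\ge N^{-a}$ and $\|\theta_\infty\|\le N^{2a}\|y\|$. Either $\kappa=1$ or $T\sqrt\kappa\ge C_2\log N$, so the optimization error has expectation at most $N^{-b}$. By the same norm bound, an event of probability $CRe^{-cn}$ contributes at most $N^{-b}$ to the risk. It remains to bound $\mathcal L(\theta_\infty)$ outside such an event.

**Concentration.** For $p$ independent Gaussian samples with covariance $S\preceq I$, and $t\ge1$, we have
$$\|\widehat S-S\|\le C\big(\sqrt u+u\big),\qquad u=(\operatorname{tr}S+t)/p,$$
with probability $1-e^{-t}$ (Koltchinskii and Lounici, 2017). Apply this to $S=\Sigma(\Sigma+L\alpha I)^{-1}$, whose trace is at most $C(L\alpha)^{-1/a}$, with $L$ a large constant. For any $\alpha\ge(2p)^{-a}$, the sample covariance plus $\alpha I$ is then within constant factors of $\Sigma+\alpha I$, with probability $1-e^{-cp}$. The same holds on any subset of coordinates. We may therefore assume
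$$\Sigma+\epsilon I\preceq C_0(\widehat\Sigma_r+\epsilon I)\ \text{ for all }r,\qquad\widehat\Sigma\preceq C(\Sigma+\gamma I).\tag8$$
For every $u$, the first inequality implies
$$\|Pu\|_\Sigma\le C_0\epsilon\,\|(\Sigma+\epsilon I)^{-1/2}u\|,\qquad\|Au\|_\Sigma^2\le C_0\|u\|_{\widehat\Sigma}^2.\tag9$$

**A stability estimate.** We claim that, with probability $1-CRe^{-cn}$, all $e$ and $z=Qe$ satisfy
$$\|e\|_\Sigma^2\le C\big(\epsilon\,z^\top Q^{-1}z+\|z\|_\Sigma^2\big).\tag{10}$$
Call coordinate $i$ high if $\lambda_i\ge\max\{2C_0,4^a\}\epsilon$, and low otherwise. There are at most $n/2$ high coordinates. Write $e=e_h+e_l$.

Let $\Pi_r$ project $\mathbb R^n$ onto the orthogonal complement of the high columns of $X_r$. By (F1), the low columns have squared operator norm at most $Cn\epsilon$. Hence $(G_r+n\epsilon I)^{-1}\succeq c\,\Pi_r/(n\epsilon)$. Since $A=\frac1R\sum_rX_r^\top(G_r+n\epsilon I)^{-1}X_r$,
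$$\epsilon\,e^\top Ae\ge\frac cN\sum_r\|\Pi_rX_re_l\|^2.$$
Given the high columns, the right side involves at least $N/2$ independent Gaussian samples of the low coordinates. Also $\epsilon\,e^\top Qe\ge\gamma\|e\|^2$. Concentration at level $\gamma$ gives
$$\|e_l\|^2_{\Sigma+\gamma I}\le C\epsilon\,e^\top Qe=C\epsilon\,z^\top Q^{-1}z.\tag{11}$$

For the high part, use $e=z+(1-\kappa)Pe$ and $(Pe_l)_h=-(Ae_l)_h$. By (9),
$$\|e_h\|_\Sigma\le\|z\|_\Sigma+\tfrac12\|e_h\|_\Sigma+\sqrt{C_0}\,\|e_l\|_{\widehat\Sigma}.$$
Together with (8) and (11), this proves (10).

**Bias and variance.** Split $\theta^*=\theta_1+\theta_2$ after coordinate $k$. Then $\|\theta_2\|_\Sigma^2\le Ck^{1-b}$. Apply (10) to $e=\theta_\infty-\theta_1$, for which
$$z=-\kappa P\theta_1+A\theta_2+z_\xi.$$
We bound the contribution of each term to the right side of (10).

- By $Q\succeq\kappa P$ and (9), the first contributes at most $C\gamma\|\theta_1\|^2\le Ck^{-a}\sum_{i\le k}i^{a-b}\le Ck^{1-b}$. This uses $b<a+1$.
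- By $Q\succeq A$, $\epsilon A\preceq\widehat\Sigma$ and (9), the second contributes at most $C\|\theta_2\|_{\widehat\Sigma}^2$. Its expectation is at most $Ck^{1-b}$.
- Given the inputs, $z_\xi$ has covariance $\frac{\sigma^2}{NR}\sum_r(\widehat\Sigma_r+\epsilon I)^{-2}\widehat\Sigma_r\preceq\frac{\sigma^2}{N\epsilon}A$. By (8), $\mathbb E_\xi\|z_\xi\|_\Sigma^2\le C_0\sigma^2\operatorname{tr}(A)/N$. So the third term contributes at most $C\sigma^2\operatorname{tr}(Q^{-1}A)/N$.

Finally, $Q^{-1}A\preceq I$ and $Q^{-1}A\preceq\widehat\Sigma/\gamma$. Its trace is therefore at most $k+\sum_{i>k}\widehat\Sigma_{ii}/\gamma$, which has expectation at most $Ck$. Since $k\le k_{\rm DP}$, we have $\sigma^2k/N\le k^{1-b}$. Adding the contributions gives $\mathbb E\,\mathcal L(w^{(T)})\le Ck^{1-b}$. ∎
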